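# Efficient survival analysis under label shift with covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A source population $\mathcal P$ provides covariates $Z$ and a right-censored event time $T$. A target population $\mathcal Q$ provides covariates only, and the two share the law of $Z$ given $T$. Zong, Ma and Van Keilegom (2025) gave an asymptotically normal estimator of a parametric model for $T$ given $Z$ in $\mathcal Q$. Jin, Yu and Zheng (2026) allowed an unspecified baseline. Both require censoring to be independent of $(T,Z)$ and follow-up to cover the source support of $T$. We remove both requirements and attain the semiparametric efficiency bound, for parametric models and for the Cox and proportional odds models. The censoring and covariate distributions need no model and no smoothness, and are never estimated. We also show that in models such as Weibull regression, the rate is determined by the source sample size, however small the target sample is.

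## 1 Introduction

A survival model is often needed for a population in which no outcomes have been recorded. Follow-up data from another population can help if the two are suitably related. Under label shift, they may have different distributions of the event time $T$, but subjects with the same event time have the same distribution of the covariates $Z$.

Zong, Ma and Van Keilegom (2025), henceforth ZMV, introduced this problem for censored data. With $n_1$ source and $n_2$ target observations, their main theorem gives asymptotic normality at rate $\sqrt{n_0}$, where $n_0=\min(n_1,n_2)$. Their method inserts the Kaplan–Meier estimator and the empirical target covariate distribution into the likelihood. This has three consequences. Censoring may not depend on the covariates. The whole source distribution of $T$ must be estimable, which excludes studies that end while some subjects are alive. Finally, information is lost, by a factor that can be arbitrarily large (Section 4).

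We construct an estimator with the following properties.

1. It requires only that censoring be independent of $T$ given $Z$, an extension ZMV left open. The probability of remaining uncensored need not be smooth in $Z$ or bounded away from zero.
2. The study may end before all source events have occurred.
3. It is semiparametrically efficient, also when censoring is known to be independent, and it has a consistent variance estimator.
4. The cumulative baseline may be an unknown Lipschitz function. No smoothness of the least favorable direction is assumed.

The main difficulty is that events after the end of the study enter the likelihood through a nonparametric mixture, whose inversion is severely ill-posed. The usual $n^{-1/4}$ rate for the nuisance parameters is therefore unavailable. We use an estimating function that is exactly affine in the unknown source density. Its weights are updated one observation at a time, so that the accumulated error from the nuisance parameters telescopes. Consistency of the estimated source density, at any rate, is then enough.

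Section 2 reviews earlier work. Section 3 gives the model, the estimator and the theory. Section 4 computes the efficiency gain in an example, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Literature Review

For uncensored responses, Lee, Ma and Zhao (2025) and Liu, Wang and Han (2026) study efficient estimation under label shift of parameters defined by estimating equations. With a parametric target model and no censoring, the criterion of ZMV has the form of the pseudolikelihood of Tang, Little and Raghunathan (2003); see also Zhao and Ma (2018).

For censored responses, the strongest result we know is that of Jin, Yu and Zheng (2026). They extend the plug-in likelihood of ZMV to transformation models and competing risks, and prove root-$n$ normality of the regression coefficients. Their assumptions include:

- a censoring time $C$ independent of all other variables, with $\mathrm{pr}(C=\tau)>0$;
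- a source density supported on $[0,\tau]$ and bounded above and below;
- at least two derivatives of both the baseline and the least favorable direction.

The normality theorems of these two papers do not assert efficiency. We consider a single cause of failure.

Our construction uses several known ideas. Pooling two samples and conditioning on the covariates is familiar from case-control studies (Prentice and Pyke, 1979). The resulting likelihood is related to the proportional likelihood ratio model (Luo and Tsai, 2012), studied under censoring by Zhu (2014) and Goldberg and Gorfine (2019). Liang and Qin (2000) used the fact that a response-biased sample alone carries information on regression parameters.

Bias correction with a learned Riesz representer appears in Chernozhukov, Newey and Singh (2022). Hirshberg and Wager (2021) showed that balancing weights can be efficient without smoothness of that representer. Recursively chosen weights that retain a martingale structure were used for linear regression by Deshpande, Mackey, Syrgkanis and Taddy (2018). Our contribution is an affine estimating function for censored label shift, the inequalities that make such a recursion stable under arbitrary conditionally independent censoring, and the proof that it reaches the efficiency bound.

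## 3 Methodology

Let $R=1$ indicate the source and $R=0$ the target. In the source, $C$ is independent of $T$ given $Z$, and we put $X=\min(T,C)$ and $\Delta=I(T\le C)$. We observe $n$ independent copies of $O=(Z,R,RX,R\Delta)$, with $\pi=\mathrm{pr}(R=1)\in(0,1)$. Fixed sample sizes are treated in Remark 3.3.

Write $H$ for the pooled law of $Z$ and $G$ for the law of $C$ given $Z$. Expectations $E$ and the $L_2$ norm $\|\cdot\|_P$ refer to the law of $O$. We also put $\|a\|_\Delta^2=E\{R\Delta\,a(X,Z)^2\}$.

Let $p_T$ and $q_T$ be the source and target densities of $T$, with $p_T=0$ wherever $q_T=0$. Define
$$
u_0(t,z)=\frac{\pi\,p_T(t)}{(1-\pi)\,q_T(t)}\,q_{T\mid Z}(t,z),\qquad U_0(t,z)=\int_t^\infty u_0(s,z)\,ds .
$$
Label shift means that $\pi P(dt,dz)=(1-\pi)u_0(t,z)\,dt\,Q_Z(dz)$. Hence
$$
\mathrm{pr}(R=0\mid z)=\frac1{1+U_0(0,z)},\qquad
\mathrm{pr}(R=1,T\in dt\mid z)=\frac{u_0(t,z)\,dt}{1+U_0(0,z)}. \tag{3.1}
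$$

For a known $\tau<\infty$ we consider two cases.

- **Case I.** The source event time is at most $\tau$.
- **Case II.** The study ends at $\tau$, so that $C\le\tau$, and source events occur after $\tau$ with positive probability.

We use a parameter $\xi=(\theta,w,\Lambda,\omega)$, where $\theta\in\mathbb R^d$ is of interest. For known kernels $k$ and $k^\circ$ and for $t\le\tau$, set
$$
u_\xi(t,z)=w(t)\,k\{t,z;\theta,\Lambda(t)\},\qquad
U_\xi(t,z)=\int_t^\tau u_\xi(s,z)\,ds+\int k^\circ(s,z;\theta)\,\omega(s)\,ds .
$$
In Case I, $\omega$ and the last integral are absent. We treat the following two families. In each, $U_{\xi_0}=U_0$ on $[0,\tau]$.

**Example 3.1 (Parametric models).** Here $\Lambda$ is absent. Take $k$ to be $q_{T\mid Z}(t,z;\theta)$, up to any factor free of $z$. For $s>\tau$, take $k^\circ=q_{T\mid Z}$ and $\omega_0=\pi p_T/\{(1-\pi)q_T\}$. For Weibull regression, $\theta=(\beta,\eta,\nu)$ with $\eta,\nu>0$, and $k=x\exp(-\eta t^\nu x)$ with $x=e^{\beta^Tz}$.

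**Example 3.2 (Unspecified baseline).** Let $\theta=\beta$ and $x=e^{\beta^Tz}$. The target survival function is $e^{-\Lambda(t)x}$ in the Cox model and $\{1+\Lambda(t)x\}^{-1}$ in the proportional odds model. Take $k(t,z;\theta,y)=k^\circ(y,z;\theta)$ equal to $xe^{-yx}$ or $x(1+yx)^{-2}$, respectively. The function $\omega_0(s)$ equals $\pi p_T/\{(1-\pi)q_T\}$ evaluated at $\Lambda_0^{-1}(s)$ when $s>\Lambda_0(\tau)$, and is zero otherwise. It thus absorbs the baseline after $\tau$.

In both families, $w_0(t)$ is proportional to $p_T(t)/E_q\,k\{t,Z;\theta_0,\Lambda_0(t)\}$. By (3.1), the likelihood is the product of a factor depending only on $(H,G)$ and
$$
L_\xi(O)=\frac{\{u_\xi(X,Z)^\Delta\,U_\xi(X,Z)^{1-\Delta}\}^R}{1+U_\xi(0,Z)}. \tag{3.2}
$$

### Conditions and identifiability

Let $\|\cdot\|_2$ be the norm of $L_2(0,\tau)$. We define a Hilbert space $(\mathcal H_*,\|\cdot\|_*)$ as follows.

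- In Case II, put $\lambda_*=1$ and $\mathcal H_*=L_2(0,\tau)$.
- In Case I, put $\lambda_*(t)=1/(\tau-t)$. Let $\mathcal H_*$ consist of the functions $f=c+\tilde f$, with $c$ constant and $\|f\|_*^2=c^2+\int_0^\tau\tilde f^2\lambda_*\,dt<\infty$.

We use the same decomposition in Case II, with $c=0$. For a fixed positive weight $\mu$, let $\|\omega\|_\mu^2=\int\omega^2\mu\,ds$. Define
$$
\begin{aligned}
\rho(\xi,\xi')&=|\theta-\theta'|+\|w-w'\|_2+\|\Lambda-\Lambda'\|_\infty+\|\omega-\omega'\|_\mu,\\
\rho_*(\xi,\xi')&=\rho(\xi,\xi')+\|w-w'\|_*+\|\Lambda-\Lambda'\|_* .
\end{aligned}
$$
Terms involving absent components are always dropped. The constants $c,K>0$, and those implied by $\lesssim$, depend only on the model, its parameter set and the true law.

**A1.** The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The function $\log k$ is twice continuously differentiable in $(\theta,y)\in\Theta\times[0,M]$. It and these derivatives are bounded uniformly in all arguments. In Case II, $k^\circ$ is twice continuously differentiable in $\theta$, and $\sup_{z,\theta}\int|\partial_\theta^jk^\circ|^2/\mu\,ds<\infty$ for $j=0,1,2$.

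**A2.** The true value lies in a known $\rho_*$-compact set $\Xi=\Theta\times\mathcal W\times\mathcal L\times\Omega$. On this set:

- $1/M\le w\le M$;
- $\Lambda$ is nondecreasing and $M$-Lipschitz, with $\Lambda(0)=0$ and $\Lambda(\tau)\le M$;
- $\omega\ge0$ and $\int k^\circ\omega\,ds\ge1/M$ for all $z$ and $\theta$.

If $\Lambda$ is present, the logarithm of the $\varepsilon$-covering number of $(\Xi,\rho)$ is $O(1/\varepsilon)$.

**A3.** If $\xi\in\Xi$ and $L_\xi=L_{\xi_0}$ almost surely, then $\xi=\xi_0$.

**A4.** Let $l_\theta$ and $l_y$ be the derivatives of $\log k$ at the truth. For all $\alpha\in\mathbb R^d$ and $h_1,h_2\in L_2(0,\tau)$,
$$
\begin{aligned}
\|\alpha^Tl_\theta+h_1\|_\Delta&\gtrsim|\alpha| &&\text{if $\Lambda$ is absent},\\
\|\alpha^Tl_\theta+h_1+h_2l_y\|_\Delta&\gtrsim|\alpha|+\|h_1\|_2+\|h_2\|_2&&\text{if $\Lambda$ is present}.
\end{aligned}
$$

**A5.** In Case II, either $\omega_0>0$ almost everywhere, or $s\mapsto E\{f(Z)k^\circ(s,Z;\theta_0)\}$ is real analytic for every $f\in L_2(H)$.

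Condition A5 is used only to identify the limiting variance as the efficiency bound. Censoring enters only through the identification conditions A3 and A4. For a parametric model, A4 says that no $\alpha^Tl_\theta(X,Z)$ with $\alpha\ne0$ is a function of $X$ alone among the uncensored subjects.

**Lemma 3.1.** *Consider the Weibull, Cox or proportional odds model, in either case, with $\Theta$ as in A1. Suppose that*

1. *$Z$ is bounded with nonsingular covariance, and $\beta_0^TZ$ has infinite support;*
2. *$\mathrm{pr}(C\ge\tau\mid Z)>0$ almost surely;*
3. *on $[0,\tau]$, $p_T$ has bounded variation and is bounded away from zero, and an unspecified $\Lambda_0$ is Lipschitz;*
4. *in Case I, $p_T$ is Hölder continuous from the left at $\tau$; in Case II, $p_T/q_T$ has bounded variation on $(\tau,\infty)$.*

*Take $\mu(s)=(1+s)^{-2}$. Let $\Xi(M)$ be defined by the bounds in A2, the bound $M$ on $\omega$ and on the total variations of $w$ and $\omega$, and, in Case I, $|w(t)-w(\tau)|\le M(\tau-t)^{1/M}$. Then A1–A5 hold for $\Xi(M)$ whenever it contains $\xi_0$, which is so for all large $M$.*

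### Estimation

**Step 1: pilot.** Use the first $m=\lceil n/\log n\rceil$ observations, and let $\ell_m(\xi)=\sum_{i\le m}\log L_\xi(O_i)$. Choose $\varepsilon_m\to0$ with $m\varepsilon_m^2\to\infty$, and an $\varepsilon_m$-net $\Xi_m$ of $(\Xi,\rho)$ with $\log|\Xi_m|=O(m\varepsilon_m^2)$. This is possible by compactness. If $\Lambda$ is present, take $\varepsilon_m=m^{-1/3}$. Put $\bar\varepsilon_m^2=\varepsilon_m^2\log(1/\varepsilon_m)$.

Let $\tilde\xi=(\tilde\theta,\tilde w,\tilde\Lambda,\tilde\omega)$ maximize $\ell_m$ over $\Xi_m$. Retain the net points with $\ell_m(\xi)\ge\ell_m(\tilde\xi)-m\bar\varepsilon_m^2$. Let $\mathcal C$ be the set of points of $\Xi$ within $\rho$-distance $\varepsilon_m$ of a retained point, and set
$$
\gamma=\operatorname{diam}_{\rho_*}(\mathcal C)+n^{-1/4}.
$$

**Theorem 3.1 (Consistency).** *Under A1–A4, there are deterministic sequences $\bar\gamma_n\to0$ and $\bar r_n=o(n^{-1/2})$ such that, with probability tending to one,*
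$$
\rho_*(\tilde\xi,\xi_0)\le\gamma\le\bar\gamma_n,\qquad \|(\tilde\Lambda-\Lambda_0)^2\|_2\le\bar r_n .
$$

**Remark 3.1.** In Lemma 3.1, $M$ need not be known. Take minimal $m^{-1/3}$-nets $\Xi_m(M)$ of the nonempty sets $\Xi(M)$, and choose the integer $M$ that maximizes
$$
\max_{\Xi_m(M)}\ell_m-\log|\Xi_m(M)|-Mm\bar\varepsilon_m^2 .
$$
With probability tending to one, this is the least $M$ with $\xi_0\in\Xi(M)$; see Appendix C.1. Theorems 3.1 and 3.2 therefore hold for this choice.

**Step 2: correction on one block.** Fix a working value $\xi\in\Xi$, and write $u=u_\xi$ and $U=U_\xi$. Directions $v=(\alpha,v_1,v_2,v_3)$ belong to the Hilbert space $\mathbb H=\mathbb R^d\times\mathcal H_*\times\mathcal H_*\times L_2(\mu)$. The component $v_2$ is absent when $\Lambda$ is, and $v_3$ is absent when $\omega$ is. With the kernels evaluated at $\xi$, define
$$
\dot u_v=w\,\alpha^T\partial_\theta k+v_1k+v_2\,\partial_yk,\qquad
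\dot U_v(t,z)=\int_t^\tau\dot u_v\,ds+\int(\omega\,\alpha^T\partial_\theta k^\circ+v_3k^\circ)\,ds,
$$
$$
a_v=\frac{\dot u_v}{u}-\frac{\dot U_v}{U},\qquad b_v(z)=\frac{\dot U_v(0,z)}{U(0,z)} .
$$

Throughout, $F$ denotes a function of the form $F(t,z)=\int_t^\tau f(s,z)\,ds+F(\tau,z)$, with $F(\tau,\cdot)=0$ in Case I. Define
$$
\begin{aligned}
A(v;F)&=\frac{(1-R)\,b_v(Z)F(0,Z)}{1+U(0,Z)}
+R\left\{\int_0^X\frac{a_vf}{U}(t,Z)\,dt-\Delta\,\frac{a_vF}{U}(X,Z)\right\},\\
\psi(v;F)&=\frac{R\,b_v(Z)}{1+U(0,Z)}-A(v;F).
\end{aligned}\tag{3.3}
$$
The form $A$ is bilinear in $(v,F)$. Let $\Gamma(v)\in\mathbb H$ represent it in its second argument, so that $\langle\Gamma(v),v'\rangle=A(v;\dot U_{v'})$ for all $v'$. A subscript $i$ denotes evaluation at $O_i$.

Take a block of $N$ new observations, numbered $1,\dots,N$. For each coordinate $l$, let $e\in\mathbb H$ satisfy $\langle e,v\rangle=\alpha_l$. Start from $V_0=0$ and compute
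$$
V_i=V_{i-1}+\gamma\{e-\Gamma_i(V_{i-1})\},\qquad
\hat\psi_{il}=\psi_i(V_{i-1};U),\qquad
\theta_l^+=\theta_l+\frac1N\sum_{i=1}^N\hat\psi_{il}. \tag{3.4}
$$
Evaluation of $V_{i-1}$ at an uncensored $X_i$ is almost surely well defined, because such an $X_i$ has a density and is independent of $V_{i-1}$.

**Step 3: doubling.** Let $J=\lfloor\frac12\log_2n\rfloor$. From the observations not used in Step 1, form disjoint blocks of sizes $N_j=2^{j-1}\lfloor(n-m)/2^J\rfloor$, $j=1,\dots,J$. Then $N_1\asymp\sqrt n$, and $N_+=\sum_jN_j$ satisfies $N_+/n\to1$.

Put $\theta^{(0)}=\tilde\theta$. On block $j$, apply Step 2 at $(\theta^{(j-1)},\tilde w,\tilde\Lambda,\tilde\omega)$, and call the result $\theta^{(j)+}$. Let $\theta^{(j)}$ be its Euclidean projection onto $\{\theta\in\Theta:|\theta-\tilde\theta|\le\gamma\}$. The estimators are
$$
\hat\theta=\frac1{N_+}\sum_{j=1}^JN_j\,\theta^{(j)+},\qquad
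\hat\Sigma=\frac1{N_+}\sum_i\hat\psi_i\hat\psi_i^T,
$$
where the last sum runs over all blocks.

### Asymptotic properties

The score of (3.2) at the truth, in the direction $F$, is
$$
S(F)=R\left\{\Delta\frac f{u_0}+(1-\Delta)\frac F{U_0}\right\}(X,Z)-\frac{F(0,Z)}{1+U_0(0,Z)} .
$$
Put $\sigma(v)=\|S(\dot U_v)\|_P$. Let $[F]_2$ be the infimum of $\|\bar f\|_2+\sup_z|F(\tau,z)|$ over envelopes $\bar f(t)\ge\sup_z|f(t,z)|$. Define $[F]_*$ in the same way with $\|\bar f\|_*$.

**Lemma 3.2.** *Assume A1, A2 and A4. For all $\xi\in\Xi$ with $\rho_*(\xi,\xi_0)$ sufficiently small, all $v\in\mathbb H$ and all $F$ with $[F]_2<\infty$:*

1. *$E\psi(v;U_0)=0$, $\ \|\psi(v;U_0)\|_P\lesssim\sigma(v)$ and $EA(v;F)=E\{\psi(v;U_0)S(F)\}$.*
2. *$EA(v;\dot U_v)\gtrsim\sigma^2(v)$.*
3. *$E|A(v;F)|\lesssim\sigma(v)[F]_2$, $\ \|A(v;F)\|_P\lesssim\sigma(v)[F]_*$ and $E\|\Gamma(v)\|^2\lesssim\sigma^2(v)$.*
4. *$|\alpha|\lesssim\sigma(v)$. If $\Lambda$ is present, also $\|v_1\|_2+\|v_2\|_2\lesssim\sigma(v)$.*

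Write $\dot U_{0,v}$ for $\dot U_v$ at $\xi=\xi_0$, and let $\mathcal T$ be the closure of $\{S(\dot U_{0,v}):v\in\mathbb H\}$. By part 4 and the Riesz theorem, there is a unique $\varphi\in\mathcal T^d$ with
$$
E\{\varphi\,S(\dot U_{0,v})\}=\alpha\quad\text{for all }v\in\mathbb H. \tag{3.5}
$$
Its covariance $\Sigma_{\rm eff}=E\varphi\varphi^T$ satisfies
$$
\alpha^T\Sigma_{\rm eff}^{-1}\alpha=\inf_{v_1,v_2,v_3}\|S(\dot U_{0,v})\|_P^2 .
$$

**Lemma 3.3.** *Assume A1, A2 and A4. Fix a sufficiently small $\gamma$, a block size with $N\gamma\ge1$, and $\xi\in\Xi$ with $\rho_*(\xi,\xi_0)\le2\gamma$. Put $r_1=|\theta-\theta_0|$ and $r_2=\|(\Lambda-\Lambda_0)^2\|_2$. Then $\psi^0_{il}=\psi_i(V_{i-1};U_0)$ are martingale differences, and*
$$
E\Big|\theta_l^+-\theta_{0l}-\frac1N\sum_i\psi^0_{il}\Big|\lesssim\sqrt{\gamma/N}+\gamma r_1+r_2, \tag{3.6}
$$
$$
\frac1N\sum_iE(\psi^0_{il})^2\lesssim1,\qquad \frac1N\sum_iE(\hat\psi_{il}-\psi^0_{il})^2\lesssim\gamma^2 . \tag{3.7}
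$$
*For each $\epsilon>0$ there is a constant $K_\epsilon$, free of $(\xi,\gamma,N)$, such that*
$$
\frac1N\sum_iE\{\psi^0_{il}-\varphi_l(O_i)\}^2\lesssim\epsilon^2+K_\epsilon\Big(\gamma+\frac1{N\gamma}+r_1\sqrt{N\gamma}\Big). \tag{3.8}
$$

The first term in (3.6) is $o(N^{-1/2})$ as soon as $\gamma\to0$. This is why no rate is needed for $\tilde w$ or $\tilde\omega$.

**Theorem 3.2 (Asymptotic normality and efficiency).** *Under A1–A4, in Case I or Case II,*
$$
\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\varphi(O_i)+o_p(1)\ \xrightarrow{d}\ N(0,\Sigma_{\rm eff}),
\qquad\hat\Sigma\xrightarrow{p}\Sigma_{\rm eff}.
$$
*If A5 also holds, $\varphi$ is the efficient influence function for $\theta$ in the label shift model with $p_T$, $Q_Z$, $G$ and, when present, $\Lambda$ unknown. It remains so if $G$ is known, or is known not to depend on $z$.*

**Remark 3.2.** By the convolution theorem, every regular estimator has asymptotic covariance at least $\Sigma_{\rm eff}$. This applies to the plug-in estimators of Section 2 whenever they are regular.

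Theorem 3.2 also needs no moment conditions for Kaplan–Meier integrals. Condition A6 in the June 2025 version of ZMV requires finiteness of $E_p[\Phi(T)\{1-P_T(T)\}^{-5}]$, where $\Phi$ is an envelope of $q_{T\mid Z}/q_T$. As stated, that condition cannot hold, because $\Phi(T)\ge1$ almost surely and $P_T(T)$ is uniform.

**Remark 3.3.** Suppose $n_1$ and $n_2$ are fixed by design. Choose $\pi'\in(0,1)$ and draw
$$
n'=\big\lfloor(1-n_0^{-1/3})\min\{n_1/\pi',\,n_2/(1-\pi')\}\big\rfloor
$$
independent Bernoulli$(\pi')$ labels. For each label, take the next unused observation from the corresponding sample. By Chebyshev's inequality, neither sample runs out with probability tending to one, so Theorem 3.2 applies with $(n',\pi')$.

If $n_1/n\to\pi\in(0,1)$, the choice $\pi'=\pi$ gives $n'/n\to1$. If the limit is 0 or 1, we obtain normality at the rate $\sqrt{n_0}$ of ZMV, without a claim of efficiency.

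When the target sample is small, that rate can itself be improved. Consider a parametric model, and apply Steps 1–3 to the source sample alone, with three changes:

- replace the denominator of (3.2) by $U_\xi(0,Z)$;
- delete the terms containing $b_v$ from (3.3);
- fix the common scale of $(w,\omega)$ by $\int_0^\tau w=1$, and restrict $\mathbb H$ by $\int_0^\tau v_1=0$.

Call the result $\hat\theta_S$.

**Theorem 3.3 (Rate $\sqrt{n_1}$).** *Assume A1–A3 for this source-only model. Suppose that $\mathrm{pr}(C\ge\tau\mid Z)$ is bounded away from zero, and that no $\alpha^Tl_\theta(t,z)$ with $\alpha\neq0$ has the form $h(t)+b(z)$ almost everywhere. Then $\sqrt{n_1}(\hat\theta_S-\theta_0)$ is asymptotically normal with mean zero, for any $n_2\ge0$. Under A5, $\hat\theta_S$ is efficient among estimators based on the source sample.*

*For Weibull regression under the assumptions of Lemma 3.1, A3 and the non-additivity condition hold if the support of $Z$ has an interior point.*

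Functionals of a parametric target model follow from Theorem 3.2 by the delta method.

**Corollary 3.1.** *Let $\zeta(\theta)=\int g(t)q_{T\mid Z}(t,z;\theta)\,dt$ be differentiable at $\theta_0$, with gradient $\dot\zeta$. Under A1–A5, $\zeta(\hat\theta)$ is efficient, and*
$$
\sqrt n\{\zeta(\hat\theta)-\zeta(\theta_0)\}\xrightarrow{d}N(0,\dot\zeta^T\Sigma_{\rm eff}\dot\zeta).
$$

## 4 Efficiency Comparison

Let $Z$ be binary with variance $s^2>0$. Let $q_{T\mid Z}(t,z;\theta)$ be proportional to $e^{\theta tz}$ on $(0,1)$, with $\theta_0=0$ and no censoring. Then $Z$ is independent of $(R,T)$, and $l_\theta=z(t-\frac12)$. Put $m_j=E_p(T-\frac12)^j$ and $\kappa=m_1^2/m_2\in[0,1)$.

Write $Y=R(T-\frac12)-\pi m_1$. The scores are $\alpha ZY+Rh(T)-\pi E_ph(T)$, so the efficient score is $(Z-EZ)Y$. Thus
$$
\Sigma_{\rm eff}=\{s^2m_2\,\pi(1-\pi\kappa)\}^{-1}.
$$
In the variance formula of ZMV (Theorem 3.2), and in their notation, $\psi=(Z-EZ)(T-\frac12)$, $\psi_{p_T}=0$ and $\psi_{q_Z}=-(Z-EZ)m_1$. On the $\sqrt n$ scale this gives
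$$
\Sigma_{\rm ZMV}=\frac1{s^2m_2}\Big(\frac1\pi+\frac\kappa{1-\pi}\Big),
\qquad
\frac{\Sigma_{\rm ZMV}}{\Sigma_{\rm eff}}=1+\frac{\pi^2\kappa(1-\kappa)}{1-\pi}.
$$
The ratio exceeds one whenever the shift changes the mean of $T$, and it then diverges as $\pi\to1$. For $\kappa=1/2$ and $\pi=0.9$ it equals $3.025$.

## 5 Discussion

Efficient inference under censored label shift is possible without independent censoring, complete follow-up or a parametric baseline. We have used one type of assumption that the plug-in methods do not impose: the source density must lie in a compact class. In the standard models, the bounded variation and endpoint conditions of Lemma 3.1 suffice, with unknown constants. Like Jin, Yu and Zheng, we also bound this density above and below on $[0,\tau]$.

The results are asymptotic, and we report no numerical study. Steps 2 and 3 make one pass through the data, but the net search in Step 1 is expensive. It can be replaced by any pilot in $\Xi$ and any step size $\gamma\ge n^{-1/4}$ that are computed from the first $m$ observations and satisfy the conclusion of Theorem 3.1. We have not treated competing risks, unbounded observation windows, or efficiency when $n_1/n\to0$.

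## Appendix A. Proof of Lemma 3.1

**A1, A2 and A5.** Condition A1 follows by differentiating the kernels, since $x$ stays in a compact subset of $(0,\infty)$. Each $k^\circ$ is analytic in $s$ and bounded on complex neighborhoods uniformly in $z$, which gives A5.

The set $\Xi(M)$ is $\rho_*$-compact by Helly's theorem, the Arzelà–Ascoli theorem and dominated convergence. Bounded monotone functions have $L_2$ entropy $O(1/\varepsilon)$ for any finite measure. A Lipschitz ball has uniform entropy of the same order (van der Vaart and Wellner, 1996, Theorems 2.7.5 and 2.7.1). This gives the entropy bound. The formulas for $w_0$ and $\omega_0$ show that $\xi_0\in\Xi(M)$ for large $M$.

**A3.** Regard Weibull regression as a Cox model with $\Lambda(t)=\eta t^\nu$. Suppose $L_\xi=L_{\xi_0}$. The event $R=0$ gives $U_\xi(0,Z)=U_0(0,Z)$ almost surely. The event $R\Delta=1$ then gives $u_\xi=u_0$ almost everywhere for $dt\times H$.

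By continuity, the ratio of the two kernels is constant on the support of $Z$ for each $t$. At $t=0$ this gives $\beta=\beta_0$. If $\Lambda(t)\ne\Lambda_0(t)$, the ratio is strictly monotone in $x$. Hence $\Lambda=\Lambda_0$, and then $w=w_0$.

In Case II it remains to use $\int k^\circ(\omega-\omega_0)\,ds=0$. This integral is analytic in $x>0$ and vanishes on an infinite compact set, so it vanishes identically. In the Cox and Weibull models, uniqueness of Laplace transforms gives $\omega=\omega_0$. In the proportional odds model, write $(1+sx)^{-2}=x^{-2}\int_0^\infty ye^{-y/x}e^{-sy}\,dy$ and apply uniqueness twice.

**A4.** The norm $\|\cdot\|_\Delta$ dominates a multiple of the norm of $L_2(dt\times H')$, where $H'(dz)=\mathrm{pr}(C\ge\tau\mid z)H(dz)$ is equivalent to $H$. For Weibull regression,
$$
\alpha^Tl_\theta=\alpha_\beta^Tz-t^\nu x\,(\alpha_\eta+\eta\,\alpha_\beta^Tz+\eta\,\alpha_\nu\log t). \tag{A.1}
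$$
If this is free of $z$, letting $t\downarrow0$ gives $\alpha_\beta=0$, and then $\alpha_\eta=\alpha_\nu=0$.

For Example 3.2, let $\iota=0$ in the Cox model and $\iota=1$ in the proportional odds model. Then
$$
l_y=-\frac{(1+\iota)x}{1+\iota\Lambda_0x},\qquad l_\theta=\frac{z(1-\Lambda_0x)}{1+\iota\Lambda_0x}.
$$
The Gram matrix of $\{1,l_y(t,\cdot)\}$ in $L_2(H')$ is positive definite and continuous on $[0,\tau]$. The functions $h_1+h_2l_y$ therefore form a closed subspace, with norm equivalent to $\|h_1\|_2+\|h_2\|_2$. Since $\alpha$ is finite dimensional, it suffices to show that $\alpha^Tl_\theta$ lies in this subspace only if $\alpha=0$.

If it does, $\alpha^Tz\{1-\Lambda_0(t)x\}$ is affine in $x$ for almost every $t$. The function $\Lambda_0$ is strictly increasing on $[0,\tau]$, because $p_T>0$ there. Two of its values show that both $\alpha^Tz$ and $x\,\alpha^Tz$ are affine in $x$. As $x$ takes at least three values, $\alpha^Tz$ is constant. Hence $\alpha=0$. ∎

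## Appendix B. Technical Lemma

By A1 and A2, $u_\xi\asymp1$ and $U_\xi\asymp1/\lambda_*$ uniformly over $\Xi$. Consequently:

- $L_\xi/L_{\xi_0}\asymp1$;
- the source hazard $\lambda_0=u_0/U_0$ satisfies $\lambda_0\asymp\lambda_*$;
- $\pi_0(z)=\mathrm{pr}(R=1\mid z)$ is bounded away from 0 and 1.

Given $Z$ and $R=1$, the process $\mathcal M(t)=\Delta I(X\le t)-\int_0^{t\wedge X}\lambda_0(s,Z)\,ds$ is a counting process martingale. For $a=a(t,z)$ with $\|a\|_\Delta<\infty$, therefore,
$$
E\Big(R\int_0^Xa\lambda_0\,dt\Big)=E\{R\Delta a(X,Z)\},\quad
\Big\|R\int a\,d\mathcal M\Big\|_P=\|a\|_\Delta,\quad
\Big\|R\int_0^X|a|\lambda_0\,dt\Big\|_P\le2\|a\|_\Delta. \tag{B.1}
$$
The first identity also holds for every $a\ge0$. The last bound follows from $\int_0^X|a|\lambda_0\,dt=\Delta|a(X,Z)|-\int|a|\,d\mathcal M$.

**Lemma B.1.** *Under A1 and A2:*

*(a) $\sup|F|/U_0\lesssim[F]_*$ and $[F]_2\lesssim[F]_*$.*

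*(b) $\|F(0,Z)\|_P+\|f\|_\Delta+\|R\,(F/U_0)(X,Z)\|_P\lesssim[F]_2$. In particular, $\|S(F)\|_P\lesssim[F]_2$.*

*(c) $[\dot U_v]_*\lesssim\|v\|$, $\ [U_\xi-U_{\xi'}]_*\lesssim\rho_*(\xi,\xi')$ and $[U_\xi-U_{\xi'}]_2\lesssim\rho(\xi,\xi')$.*

*(d) Put $g=F/U_0$, $a^0=f/u_0-g$ and $b^0=g(0,\cdot)$. Then*
$$
g(t,z)=b^0(z)-\int_0^ta^0\lambda_0\,ds,\qquad S(F)=b^0(Z)\{R-\pi_0(Z)\}+R\int a^0\,d\mathcal M, \tag{B.2}
$$
$$
\|S(F)\|_P\asymp\|b^0\|_P+\|a^0\|_\Delta,\qquad \Big\|R\sup_{t\le X}|g(t,Z)|\Big\|_P\lesssim\|S(F)\|_P. \tag{B.3}
$$

*Proof.* (a) The second bound holds because $\lambda_*$ is bounded below. The first is immediate in Case II. In Case I, the Cauchy–Schwarz inequality gives $\int_t^\tau|\tilde f|\le(\tau-t)(\int\tilde f^2\lambda_*)^{1/2}$, and $U_0\asymp\tau-t$.

(b) The subdensity of $X$ on $\{R\Delta=1\}$ is bounded, so only the third term in Case I needs proof. On $\{\Delta=1\}$, use Hardy's inequality
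$$
\int_0^\tau\Big\{\frac1{\tau-t}\int_t^\tau\bar f\Big\}^2dt\le4\|\bar f\|_2^2 .
$$
On $\{\Delta=0\}$, we have $(F/U_0)(X,Z)=E\{(f/u_0)(T,Z)\mid O\}$. Apply Jensen's inequality and the boundedness of $p_T$.

(c) This follows from A1, using the mean value theorem on $(0,\tau)$ and the Cauchy–Schwarz inequality for the tail integral.

(d) Differentiation gives $\partial_tg=-a^0\lambda_0$. Substitution in the definition of $S(F)$ gives (B.2). The two terms of $S(F)$ in (B.2) are orthogonal, so (B.1) gives (B.3). ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Theorem 3.1 and Remark 3.1

Let $d_L(\xi,\xi')=\|\log(L_\xi/L_{\xi'})\|_P$, and write $d_L(\xi)=d_L(\xi,\xi_0)$. Lemma B.1(b) and (c) give $d_L\lesssim\rho$.

The variable $\ell=\log(L_\xi/L_{\xi_0})$ is uniformly bounded, and $Ee^\ell=1$. Hence
$$
-E\ell=E(e^\ell-1-\ell)\lesssim d_L^2(\xi),\qquad
Ee^{\ell/2}=1-\tfrac12E(e^{\ell/2}-1)^2\le e^{-cd_L^2(\xi)} .
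$$
Put $D(\xi)=\ell_m(\xi)-\ell_m(\xi_0)$. Markov's inequality applied to $\sum_{\Xi_m}\exp(D/2+cm\,d_L^2)$ gives
$$
\max_{\Xi_m}\{D+2cm\,d_L^2\}\le2\log|\Xi_m|+O_p(1)=o_p(m\bar\varepsilon_m^2). \tag{C.1}
$$
At a net point $\xi^\circ$ nearest to $\xi_0$, the mean and variance of $D$ are $O(m\varepsilon_m^2)$. Thus $D(\xi^\circ)=o_p(m\bar\varepsilon_m^2)$.

With probability tending to one, therefore, $\xi^\circ$ is retained and every retained point has $D\ge-2m\bar\varepsilon_m^2$. By (C.1), with probability tending to one,
$$
\xi_0\in\mathcal C,\qquad \mathcal C\subset\{\xi\in\Xi:d_L(\xi)\le K\bar\varepsilon_m\}.
$$
The last set is deterministic. Its $\rho_*$-diameter tends to zero by compactness, continuity of $d_L$ and A3. This proves the first claim.

Now let $\Lambda$ be present, and take $\xi$ in this set. The event $R=0$ gives
$$
\big\|\log[\{1+U_\xi(0,Z)\}/\{1+U_0(0,Z)\}]\big\|_P\lesssim d_L(\xi).
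$$
The event $R\Delta=1$ then gives $\|\log(u_\xi/u_0)\|_\Delta\lesssim d_L(\xi)$. By Taylor's theorem,
$$
\log(u_\xi/u_0)=(\theta-\theta_0)^Tl_\theta+\log(w/w_0)+(\Lambda-\Lambda_0)l_y+O(|\theta-\theta_0|^2+|\Lambda-\Lambda_0|^2).
$$
The remainder has norm $o(|\theta-\theta_0|+\|\Lambda-\Lambda_0\|_2)$. Hence A4 gives $\|\Lambda-\Lambda_0\|_2\lesssim\bar\varepsilon_m$.

A $2M$-Lipschitz function $f$ with $f(0)=0$ satisfies $|f|\ge\|f\|_\infty/2$ on an interval of length $\|f\|_\infty/(4M)$. Thus $\|f\|_\infty\lesssim\|f\|_2^{2/3}$, and
$$
\|(\Lambda-\Lambda_0)^2\|_2\lesssim\bar\varepsilon_m^{5/3}\lesssim m^{-5/9}\log m=o(n^{-1/2}).
$$

For Remark 3.1, let $M_0$ be the least integer with $\xi_0\in\Xi(M_0)$, and subtract $\ell_m(\xi_0)$ from the criterion. Its value at $M_0$ is at least $-\{M_0+o_p(1)\}m\bar\varepsilon_m^2$.

For $M<M_0$, the function $d_L$ is bounded away from zero on $\Xi(M)$. By (C.1), the criterion is then at most $-cm$ with probability tending to one.

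Finally, the sum $\sum_Me^{-M}|\Xi_m(M)|^{-1}\sum_{\Xi_m(M)}e^D$ has mean at most one. The criterion is therefore at most $M+O_p(1)-Mm\bar\varepsilon_m^2$, uniformly in $M$. This excludes all $M>M_0$. ∎

### C.2 Proof of Lemma 3.2

Let $\delta=\rho_*(\xi,\xi_0)$ and $\sigma=\sigma(v)$. Let $g,a^0,b^0$ correspond to $F=\dot U_v$ in Lemma B.1(d). Then
$$
b_v=\frac{U_0}U(0,\cdot)\,b^0,\qquad a_v=\frac{u_0}u\,a^0+\chi g,\qquad\text{where }\chi=\frac{u_0}u-\frac{U_0}U .
$$
By Lemma B.1(a) and (c), $|\chi(t,z)|\lesssim\delta+\tilde f(t)$ for some $\tilde f\ge0$ with $\int\tilde f^2\lambda_*\,dt\lesssim\delta^2$. Using (B.1) and (B.3),
$$
\|\chi g\|_\Delta^2\lesssim\delta^2\|g\|_\Delta^2+E\Big(R\int_0^X\tilde f^2g^2\lambda_0\,dt\Big)
\lesssim\delta^2E\Big(R\sup_{t\le X}g^2\Big)\lesssim\delta^2\sigma^2. \tag{C.2}
$$
This bound uses no property of $G$. It implies $\|b_v\|_P+\|a_v\|_\Delta\lesssim\sigma$.

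*Part 1.* Substitution in (3.3) gives
$$
\psi(v;U_0)=b_v\,\frac{1+U_0(0,Z)}{1+U(0,Z)}\{R-\pi_0(Z)\}+R\int\frac{a_vU_0}U\,d\mathcal M. \tag{C.3}
$$
This proves the first two claims. By (B.1) and (B.2), both $EA(v;F)$ and $E\{\psi(v;U_0)S(F)\}$ equal
$$
E\frac{b_v(Z)F(0,Z)}{\{1+U(0,Z)\}\{1+U_0(0,Z)\}}
+E\left\{R\Delta\,\frac{a_vU_0}U\Big(\frac f{u_0}-\frac F{U_0}\Big)(X,Z)\right\}. \tag{C.4}
$$

*Part 2.* Put $F=\dot U_v$ in (C.4). By (C.2), the result is at least $c(\|b^0\|_P^2+\|a^0\|_\Delta^2)-K\delta\sigma^2$. Apply (B.3) and take $\delta$ small.

*Part 3.* Take absolute values in each term of $A$. Then (B.1), the Cauchy–Schwarz inequality and Lemma B.1(b) give the first bound. Next, $1/U\asymp\lambda_*\asymp\lambda_0$ and Lemma B.1(a) give
$$
|A(v;F)|\lesssim[F]_*\left\{|b_v|+R\Delta|a_v(X,Z)|+R\int_0^X|a_v|\lambda_0\,dt+R\Big(\int_0^Xa_v^2\lambda_0\,dt\Big)^{1/2}\right\}.
$$
The expression in braces is free of $F$, and its $L_2$ norm is $\lesssim\sigma$ by (B.1). This gives the second bound. With Lemma B.1(c), it also shows that $\Gamma(v)$ exists almost surely and gives the third bound.

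*Part 4.* By (B.3), $\|\dot u_v/u\|_\Delta\lesssim\|a^0+g\|_\Delta\lesssim\sigma$. By A1,
$$
\big\|\dot u_v/u-\{\alpha^Tl_\theta+v_1/w+(v_2/w)l_y\}\big\|_\Delta\lesssim\delta(|\alpha|+\|v_2\|_2).
$$
Apply A4 and absorb the error for small $\delta$. ∎

### C.3 Proof of Lemma 3.3

Since $V_{i-1}$ is independent of $O_i$, Lemma 3.2 applies conditionally on the past. Its first part gives the martingale property. Write $\sigma_i=\sigma(V_{i-1})$. All second moments below are finite by induction, because $\sigma(v)\lesssim\|v\|$.

*Stability.* Expand the square in (3.4) and use parts 2–4 of Lemma 3.2. For small $\gamma$,
$$
E\|V_i\|^2-E\|V_{i-1}\|^2\le2\gamma E(K\sigma_i-c\sigma_i^2)+K\gamma^2(1+E\sigma_i^2)\le K'\gamma-c'\gamma E\sigma_i^2 .
$$
Summing over $i$ gives
$$
\max_{i\le N}E\|V_i\|^2\lesssim N\gamma,\qquad \frac1N\sum_iE\sigma_i^2\lesssim1. \tag{C.5}
$$
Also $\hat\psi_{il}-\psi^0_{il}=A_i(V_{i-1};U_0-U)$ and $[U_0-U]_*\lesssim\gamma$. Parts 1 and 3 of Lemma 3.2 now give (3.7).

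*Bias.* Define
$$
v^0=\big(\theta_0-\theta,\ w_0-w,\ w_0(\Lambda_0-\Lambda),\ \omega_0-\omega\big),\qquad B=U_0-U-\dot U_{v^0}.
$$
Multiplication by the bounded function $w_0\in\mathcal H_*$ is a bounded operator on $\mathcal H_*$, so $\|v^0\|\lesssim\gamma$. Write $\alpha=\theta_0-\theta$, and let $k_0,k_0^\circ$ be the kernels at the truth. Then
$$
\begin{aligned}
-\partial_tB&=w_0\{k_0-k-\alpha^T\partial_\theta k-(\Lambda_0-\Lambda)\partial_yk\}+(w_0-w)\,\alpha^T\partial_\theta k,\\
B(\tau,\cdot)&=\int\big\{\omega_0(k_0^\circ-k^\circ-\alpha^T\partial_\theta k^\circ)+(\omega_0-\omega)\,\alpha^T\partial_\theta k^\circ\big\}\,ds .
\end{aligned}
$$
By A1, $[B]_2\lesssim\gamma r_1+r_2$.

The recursion telescopes to $\sum_i\Gamma_i(V_{i-1})=Ne-V_N/\gamma$. Since $\langle e,v^0\rangle=\theta_{0l}-\theta_l$, we obtain the exact identity
$$
\theta_l^+-\theta_{0l}=\frac1N\sum_i\psi^0_{il}-\frac{\langle V_N,v^0\rangle}{N\gamma}+\frac1N\sum_iA_i(V_{i-1};B).
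$$
By (C.5), the second term has absolute mean $\lesssim\sqrt{\gamma/N}$. By (C.5) and part 3 of Lemma 3.2, the third has absolute mean $\lesssim\gamma r_1+r_2$. This proves (3.6).

*Convergence to $\varphi_l$.* Fix $v^*\in\mathbb H$, with $v_1^*$ and $v_2^*$ bounded, such that $\|S(\dot U_{0,v^*})-\varphi_l\|_P\le\epsilon$. This is possible because such directions are dense in $\mathbb H$.

Compare (C.3) for $v^*$ with (B.2) for $F=\dot U_{0,v^*}$. By A1 and Lemma B.1(a) and (c), the coefficients of $R-\pi_0$ differ by at most $K_\epsilon\gamma$. The integrands differ by at most $K_\epsilon(\gamma+|w-w_0|)$. Thus
$$
\|\psi(v^*;U_0)-\varphi_l\|_P\le\epsilon+K_\epsilon\gamma. \tag{C.6}
$$
For any $v=(\alpha,v_1,v_2,v_3)$, A1 and part 4 of Lemma 3.2 give
$$
[\dot U_v-\dot U_{0,v}]_2\lesssim\gamma|\alpha|+\|\Lambda-\Lambda_0\|_\infty(\|v_1\|_2+\|v_2\|_2)+r_1\|v\|\lesssim\gamma\sigma(v)+r_1\|v\|.
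$$
Combine this with (3.5), (C.6), Lemma B.1(b) and part 1 of Lemma 3.2 to obtain
$$
|\langle e,v\rangle-EA(v^*;\dot U_v)|\le(\epsilon+K_\epsilon\gamma)\sigma(v)+Kr_1\|v\|. \tag{C.7}
$$

Put $\bar V_i=V_i-v^*$ and $\bar\sigma_i=\sigma(\bar V_{i-1})$. By linearity, $\Gamma_i(V_{i-1})=\Gamma_i(v^*)+\Gamma_i(\bar V_{i-1})$. Expanding the square and using (C.7) and Lemma 3.2,
$$
E\|\bar V_i\|^2-E\|\bar V_{i-1}\|^2
\le2\gamma E\big\{(\epsilon+K_\epsilon\gamma)\bar\sigma_i+Kr_1\|\bar V_{i-1}\|-c\bar\sigma_i^2\big\}+K\gamma^2(1+E\sigma_i^2).
$$
Sum over $i$ and apply (C.5). This gives
$$
\frac1N\sum_iE\bar\sigma_i^2\lesssim\frac{\|v^*\|^2}{N\gamma}+(\epsilon+K_\epsilon\gamma)^2+r_1\big(\sqrt{N\gamma}+\|v^*\|\big)+\gamma .
$$
Finally, $\|\psi(v;U_0)-\varphi_l\|_P\lesssim\sigma(v-v^*)+\epsilon+K_\epsilon\gamma$, by (C.6) and part 1 of Lemma 3.2. Since $N\gamma\ge1$, (3.8) follows. ∎

### C.4 Proof of Theorem 3.2

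Condition on the pilot sample, on the event in Theorem 3.1. Every working value is then within $\rho_*$-distance $2\gamma$ of $\xi_0$, and $N_j\gamma\gtrsim n^{1/4}$. Lemma 3.3 therefore applies to each block, conditionally on the earlier ones.

Let $x_j=E|\theta^{(j)}-\theta_0|$. The projection is onto a closed convex set containing $\theta_0$, so it does not increase the error. By (3.6) and (3.7),
$$
x_0\le\gamma,\qquad x_j\lesssim N_j^{-1/2}+\gamma x_{j-1}+\bar r_n .
$$
Put $W=\sum_jN_jx_{j-1}$. Since $N_{j+1}=2N_j$ and $\sum_j\sqrt{N_j}\lesssim\sqrt n$,
$$
W\le N_1\gamma+K(\sqrt n+\gamma W+n\bar r_n).
$$
Hence $W\lesssim\sqrt n$ for large $n$. Summing (3.6) over the blocks gives
$$
E\Big|N_+(\hat\theta-\theta_0)-\sum_i\psi_i^0\Big|\lesssim\sqrt{n\gamma}+\gamma W+n\bar r_n=o(\sqrt n).
$$
Summing (3.8) gives
$$
\frac1n\sum_iE|\psi_i^0-\varphi(O_i)|^2\lesssim\epsilon^2+K_\epsilon\Big(\gamma+n^{-1/4}+\frac{\sqrt{n\gamma}\,W}n\Big)=\epsilon^2+o(1).
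$$
As $\epsilon$ is arbitrary, the left side tends to zero. The terms $\psi_i^0-\varphi(O_i)$ are martingale differences, so their sum is $o_p(\sqrt n)$.

These bounds are uniform over the conditioning event, and only $o(n)$ observations lie outside the blocks. The asymptotic expansion follows, and the central limit theorem gives normality. By (3.7), also $n^{-1}\sum_i|\hat\psi_i-\varphi(O_i)|^2\to0$ in probability. Hence $\hat\Sigma$ is consistent.

*Efficiency.* Take bounded functions $v_1$ and $h$, and a smooth $\phi$ with compact support in $(0,\Lambda_0(\tau))$. Keeping $(H,G)$ fixed, consider the path
$$
\xi_\epsilon=\big(\theta_0+\epsilon\alpha,\ w_0+\epsilon v_1,\ \Lambda_0+\epsilon\,\phi\circ\Lambda_0,\ \omega_0(1+\epsilon h)\big).
$$
For small $|\epsilon|$ this is a label shift model. Indeed, the baseline remains increasing and is unchanged from $\tau$ onward. The numerator in (3.1) is a function of $t$ times the target conditional density. The target covariate law is proportional to $H(dz)/\{1+U_{\xi_\epsilon}(0,z)\}$.

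The score of this path is $S(\dot U_{0,v})$ with $v=(\alpha,v_1,w_0\,\phi\circ\Lambda_0,\omega_0h)$. The second and third components range over dense subsets of $L_2(0,\tau)$, and $\mathcal H_*$ is also dense there. By Lemma B.1(b), these scores have closed span $\mathcal T$ in Case I, and in Case II if $\omega_0>0$ almost everywhere.

Consider the other alternative in A5. The score depends on $v_3$ only through $\int k^\circ v_3\,ds$, continuously in $L_2(H)$. Suppose $f\in L_2(H)$ is orthogonal to $\int k^\circ\omega_0h\,ds$ for every bounded $h$. Then $E\{f(Z)k^\circ(s,Z;\theta_0)\}$ vanishes on a set of positive measure, and hence everywhere. So $f$ is orthogonal to every $\int k^\circ v_3\,ds$, and the closed span is again $\mathcal T$.

The remaining parameters are $H$ and $G$. Attach to each target subject an unobserved $C$ drawn from $G$. Then $E\{S(\dot U_{0,v})\mid Z,C\}=0$. Scores for $(H,G)$ have the form $E\{h(Z,C)\mid O\}$, so they are orthogonal to $\mathcal T$.

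Thus $\varphi$ lies in the tangent space and, by (3.5), is a gradient of $\theta$, whatever model is used for $G$. It is therefore the efficient influence function. An estimator that is asymptotically linear with this function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

### C.5 Proof of Theorem 3.3

Now $R\equiv1$ and $H=P_Z$. The score is $S(F)=\int a^0\,d\mathcal M$, so $\sigma(v)=\|a^0\|_\Delta$. The first terms of (C.3) and (C.4) disappear.

For a parametric model, the preceding proofs used the target sample only through the bound $\|b^0\|_P\lesssim\sigma(v)$ in (B.3), for $F=\dot U_v$. We prove this bound directly, together with part 4 of Lemma 3.2.

By (B.2), $\dot u_v/u_0-b^0=a^0-\int_0^ta^0\lambda_0\,ds$. By (B.1), this has $\|\cdot\|_\Delta$-norm at most $3\sigma(v)$. Put $h=v_1/w_0$ and $\delta=\rho_*(\xi,\xi_0)$. Then A1 gives
$$
\|\alpha^Tl_\theta+h-b^0\|_\Delta\le3\sigma(v)+K\delta(|\alpha|+\|h\|_2). \tag{C.8}
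$$
Under the censoring assumption, $\|\cdot\|_\Delta$ is equivalent to the norm of $L_2(dt\times H)$. The additive functions form a closed subspace, which contains no $\alpha^Tl_\theta$ with $\alpha\ne0$. The left side of (C.8) is therefore $\gtrsim|\alpha|+\|h-b^0\|_{L_2(dt\times H)}$.

Let $\bar h$ be the average of $h$ on $(0,\tau)$. Then
$$
\|h-b^0\|^2_{L_2(dt\times H)}=\|h-\bar h\|_2^2+\tau\|b^0-\bar h\|_P^2 .
$$
The constraints $\int hw_0=0$ and $\int w_0=1$ give $|\bar h|\lesssim\|h-\bar h\|_2$. For small $\delta$, (C.8) thus yields
$$
|\alpha|+\|h\|_2+\|b^0\|_P\lesssim\sigma(v).
$$
The direction $v^0$ belongs to the restricted space, because $\int(w_0-w)=0$. Sections C.1–C.4 now apply with $n_1$ in place of $n$.

It remains to treat Weibull regression. The functions $1$, $t^\nu$ and $t^\nu\log t$ are linearly independent. If (A.1) is additive, then $\alpha_\nu x$ and $x(\alpha_\eta+\eta\alpha_\beta^Tz)$ are constant on an open set. Since $\beta_0\ne0$, this forces $\alpha=0$.

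Next, equality of the source likelihoods implies that $\eta t^\nu e^{\beta^Tz}-\eta_0t^{\nu_0}e^{\beta_0^Tz}$ is additive. Hence $\nu=\nu_0$, and $\eta e^{\beta^Tz}-\eta_0e^{\beta_0^Tz}$ is constant on an open set. This gives $\theta=\theta_0$.

It follows that $w(t)/w_0(t)=U_\xi(0,z)/U_0(0,z)$ is constant, and the normalization makes this constant one. In Case II, $\omega=\omega_0$ then follows as in Appendix A. ∎
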